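# EXACT RELAXATION RANGES FOR A HYBRID INERTIAL METHOD WITH LIPSCHITZ DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid inertial method of Truong, Kim and Anh solves strongly monotone variational inequalities over common fixed points of $\xi$-demicontractive mappings, with relaxation parameters up to and including $1-\xi$. We determine how far this bound can be exceeded when the mappings are $L$-Lipschitz, $L>1$, and satisfy the usual demiclosedness condition. For constant relaxation parameters we obtain two explicit necessary and sufficient conditions for strong convergence on the whole class, one for a single mapping and one for a sequence of mappings. For a single mapping and periodic parameters in $(0,1)$, of any period, the exact condition is the solvability of a finite system of linear inequalities. The same system governs the periodic Mann iteration. Boundary cases are included, and whenever a condition fails there is an unbounded orbit in the plane.

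*2020 Mathematics Subject Classification:* 47J25, 47J20, 47H09, 65K15.

*Keywords:* Variational inequality, demicontractive mapping, over-relaxation, hybrid steepest descent, Mann iteration.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be strongly monotone and Lipschitz continuous, and let $S_1,S_2,\dots$ be self-mappings of $\mathcal H$ with $\Omega:=\bigcap_k\mathrm{Fix}(S_k)\neq\emptyset$. The problem VIF$(\Omega,A)$ asks for $x^*\in\Omega$ such that
$$\langle A(x^*),x-x^*\rangle\ge0,\quad\forall x\in\Omega .$$
Yamada's hybrid steepest descent method [16] solves it for finitely many nonexpansive mappings without projecting onto $\Omega$.

A $\xi$-demicontractive mapping $S$ is normally used through its relaxations $(1-t)I+tS$. These are quasinonexpansive for $0<t\le\kappa$, where throughout
$$\kappa:=1-\xi .$$
The theorems of Hicks and Kubicek [9] and Măruşter [11] on the Mann iteration
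$$y^{n+1}=(1-t_n)y^n+t_nSy^n\tag{1.1}$$
use steps below $\kappa$, and so does the hybrid method of Maingé [10].

Truong, Kim and Anh [14] proved strong convergence of an inertial method for VIF$(\Omega,A)$, recalled below as Algorithm 3.1, with relaxations $\alpha_k\in(0,\kappa]$. Their range contains the endpoint $\kappa$, at which (1.1) can fail. The reason is that, up to small terms, one iteration consists of a Mann step of length $\alpha_k$ and a shorter one of length $\alpha_k\beta_k$, a pattern related to the S-iteration [1]. This suggests a question: *can the shorter step compensate for a first step longer than $\kappa$, and exactly how much longer?*

Long steps have been studied in other settings. Grimmer [8] and Altschuler and Parrilo [2] use them for gradients of smooth convex functions. Combettes and Madariaga [5] allow random relaxations beyond the classical bound, provided that descent holds in conditional expectation. Cegielski [4] shows that certain products of demicontractions are demicontractions, which can then be iterated after a further relaxation. To our knowledge, no exact range is known for deterministic long steps with Lipschitz demicontractive mappings.

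We answer the question for $L$-Lipschitz $\xi$-demicontractive mappings, $L>1$, under assumptions $(A_1)$–$(A_3)$ of Section 3. Let $\alpha_k\equiv\alpha>\kappa$ and $\beta_k\equiv\beta\in(0,1)$. The algorithm converges strongly for all problems with a single mapping if and only if
$$(\alpha-\kappa)\bigl(1+\alpha\beta(L-1)\bigr)^2\le\beta(\kappa-\alpha\beta).\tag{1.2}$$
It converges strongly for all problems with a sequence of mappings if and only if
$$\alpha-\kappa\le\beta(\kappa-\alpha\beta)\max\{0,1-\alpha-\alpha L\}^2.\tag{1.3}$$
For a single mapping we also give an exact criterion for all periodic parameters in $(0,1)$, and we find which step lengths can occur in a periodic Mann iteration that always converges. For nonperiodic parameters we prove a sufficient condition only. We make no claim that long steps accelerate the method.

Our Lyapunov functions add a multiple of the squared residual to the squared distance. Potentials containing the residual are familiar, see [6], and ours are storage functions in the sense of Willems [15]. Lyapunov functions and periodic counterexamples are compared numerically in [7]. Here Farkas' lemma shows that there is no gap between the two, and a quartic estimate settles the boundary cases.

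Section 2 contains the estimates for a single step. Convergence is proved in Section 3, and the exact ranges are derived in Section 4. Section 5 gives examples.

## 2. Preliminaries

Fix $\xi\in[0,1)$ and $L>1$.

**Definition 2.1.**

(1) $\mathcal D(\xi,L)$ is the class of $L$-Lipschitz mappings $S:\mathcal H\to\mathcal H$ with $\mathrm{Fix}(S)\ne\emptyset$ that are *$\xi$-demicontractive*, that is,
$$\|Sy-p\|^2\le\|y-p\|^2+\xi\|y-Sy\|^2,\quad\forall y\in\mathcal H,\ p\in\mathrm{Fix}(S).$$
With $G:=I-S$, this inequality reads $2\langle Gy,y-p\rangle\ge\kappa\|Gy\|^2$.

(2) A sequence $\{S_k\}$ satisfies *condition $(Z)$* [3] if every bounded sequence $\{y^k\}$ with $y^k-S_ky^k\to0$ has all its weak cluster points in $\Omega$. For $S_k\equiv S$ this means that $I-S$ is demiclosed at $0$.

**Lemma 2.2.** ([13, Lemma 2.6]) *Let $s_k\ge0$, $a_k\in(0,1)$, $\sum a_k=\infty$ and $s_{k+1}\le(1-a_k)s_k+a_kp_k$. Suppose that $\limsup_ip_{k_i}\le0$ along every subsequence with $\liminf_i(s_{k_i+1}-s_{k_i})\ge0$. Then $s_k\to0$.*

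For $t>0$ put
$$c(t):=t(t-\kappa),\qquad q(t):=|1-t|+tL,\qquad \ell(t):=\max\{0,1-t-tL\}.$$
Then $\ell(t)<1<q(t)$. Put also $K:=\min\{1+L,2/\kappa\}$.

In the rest of this section $S\in\mathcal D(\xi,L)$ and $p\in\mathrm{Fix}(S)$. For a step $y'=y-tGy$ we write
$$g=Gy,\quad g'=Gy',\quad r=\|g\|,\quad r'=\|g'\|,\quad R=\|y-p\|,\quad R'=\|y'-p\|,$$
and $D:=2\langle g,y-p\rangle-\kappa r^2\ge0$. Then
$$r\le KR,\qquad R'^2=R^2+c(t)r^2-tD.\tag{2.1}$$
Since $g'-(1-t)g=Sy-Sy'$, we also have
$$\|g'-(1-t)g\|\le tLr,\qquad\text{hence}\qquad \ell(t)r\le r'\le q(t)r.\tag{2.2}$$
Finally, set
$$\omega(y):=\frac{\|Gy\|^4}{\|y-p\|^2}\quad(y\ne p),\qquad\omega(p):=0,$$
so that $\omega(y)\le K^2r^2$.

The next lemma shows that the demicontractive inequality and the bounds on $r'$ cannot be tight at the same time.

**Lemma 2.3.** *Let $\eta>0$ and $\eta\le t\le1-\eta$. Suppose that either $\rho=q(t)$, or $\rho=\ell(t)\ge\eta$ and $t\ge\kappa$. Then*
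$$\omega(y)\le C\bigl(D+|r'^2-\rho^2r^2|\bigr),$$
*where $C$ depends only on $\eta,\xi,L$.*

*Proof.* Assume $y\ne p$. The number $\rho>0$ is one of $1-t\pm tL$. Let $\tilde\rho$ be the other, so that $\rho+\tilde\rho=2(1-t)>0$. Squaring the first inequality of (2.2) gives
$$(\rho+\tilde\rho)\langle g,g'\rangle\ge r'^2+\rho\tilde\rho r^2 .$$
Hence $e:=g'-\rho g$ satisfies
$$\|e\|^2\le\frac{\rho-\tilde\rho}{\rho+\tilde\rho}\,(\rho^2r^2-r'^2)\le\frac L\eta\,|r'^2-\rho^2r^2|.\tag{2.3}$$

Put $\sigma:=2t+\kappa(\rho-1)$. Then $\sigma\ge t$. This is clear for $\rho=q(t)$, and in the other case it follows from $\kappa(1-\rho)\le\kappa\le t$. Demicontractivity at $y'$ gives
$$0\le2\langle\rho g+e,y'-p\rangle-\kappa\|\rho g+e\|^2\le\rho D-\rho\sigma r^2+2\|e\|(R'+\kappa\rho r).$$
Since $R'\le(1+K)R$, $r\le KR$, $\eta\le\rho\le L$ and $\sigma\ge\eta$, we obtain $r^2\le C_1(D+\|e\|R)$. Therefore
$$\omega(y)\le2C_1^2\bigl(D^2/R^2+\|e\|^2\bigr).$$
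The claim follows from $D\le2KR^2$ and (2.3). □

**Definition 2.4.** Let $\{t_n\}$ lie in a compact subset of $(0,\infty)$. A bounded real sequence $\{V_n\}$ is a *weight* for $\{t_n\}$ if
$$\delta_n:=V_n-c(t_n)-\max\{q(t_n)^2V_{n+1},\ \ell(t_n)^2V_{n+1}\}\ge0,\quad\forall n.\tag{2.4}$$
For $0<\eta\le\inf_nt_n$, an index $n$ is *$\eta$-good* if one of the following holds:

(a) $\delta_n\ge\eta$;

(b) $V_{n+1}\ge\eta$ and $t_n\le1-\eta$;

(c) $V_{n+1}\le-\eta$, $\ell(t_n)\ge\eta$ and $t_n\ge\kappa$.

The weight is *strict* if, for some $\eta$ and $N$, any $N$ consecutive indices contain an $\eta$-good one.

Weights may change sign, and this is needed for the exact results.

**Lemma 2.5.** *Let $\{V_n\}$ be a weight for $\{t_n\}$, and let $E_n(y):=\|y-p\|^2+V_n\|Gy\|^2$.*

(i) *We have $0\le E_{n+1}(y-t_nGy)\le E_n(y)$. If $n$ is $\eta$-good, then*
$$E_{n+1}(y-t_nGy)\le E_n(y)-a\,\omega(y),$$
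*where $a>0$ depends only on $\eta,\xi,L$.*

(ii) *If the weight is strict, there are $b>0$ and a bounded positive sequence $\{\zeta_n\}$ such that $W_n:=E_n+\zeta_n\omega$ satisfies, for all $n$ and $y$,*
$$W_{n+1}(y-t_nGy)\le W_n(y)-b\,\omega(y),\qquad W_n(y)\ge b\|y-p\|^2.$$

*Proof.* (i) Let $\rho=q(t_n)$ if $V_{n+1}\ge0$, and $\rho=\ell(t_n)$ otherwise. By (2.1) and (2.2),
$$E_n(y)-E_{n+1}(y')=t_nD+\delta_nr^2+|V_{n+1}|\,|r'^2-\rho^2r^2|\ge0 .$$
At a good index the right side is at least $a\,\omega(y)$. This follows from $\omega(y)\le K^2r^2$ in case (a), and from Lemma 2.3 in cases (b) and (c).

To prove nonnegativity, note that $\kappa\le2/K$ and $\ell(t)\le|1-tK|$. Thus
$$-c(t)\le\frac{1-(1-tK)^2}{K^2}\le\frac{1-\ell(t)^2}{K^2}.$$
By (2.4), $U_n:=V_n+K^{-2}$ satisfies $U_n\ge\ell(t_n)^2U_{n+1}$. Since $\{U_n\}$ is bounded and $\sup_n\ell(t_n)<1$, iteration gives $U_n\ge0$. Hence $E_n(y)\ge R^2-K^{-2}r^2\ge0$.

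(ii) There is $B\ge1$ such that $\omega(y')\le B\omega(y)$ for every step $t=t_n$. Indeed, if $R'\ge R/2$, then $\omega(y')\le4q(t)^4\omega(y)$. Otherwise $tr>R/2$, and
$$\omega(y')\le K^2q(t)^2r^2\le4t^2K^2q(t)^2\omega(y).$$

Let $n+j(n)$ be the first good index not less than $n$, so that $0\le j(n)<N$. Put
$$\zeta:=a(2B)^{-N},\qquad\zeta_n:=\zeta(2B)^{j(n)}.$$
If $n$ is not good, then $B\zeta_{n+1}=\zeta_n/2$. If $n$ is good, then $B\zeta_{n+1}\le a$. In both cases (i) gives $W_{n+1}(y')\le W_n(y)-\frac\zeta2\omega(y)$.

Let $M:=1+\sup_n|V_n|$. If $Mr^2\le R^2/2$, then $W_n(y)\ge R^2/2$. Otherwise $W_n(y)\ge\zeta\omega(y)\ge\zeta R^2/(4M^2)$. □

**Lemma 2.6.** *Let $W(y)=\|y-p\|^2+V\|Gy\|^2+\zeta\omega(y)$ with $|V|,|\zeta|\le M$. There is $C$, depending only on $M,\xi,L$, such that for all $y,d\in\mathcal H$,*
$$W(y)\le C\|y-p\|^2,\qquad |W(y+d)-W(y)-2\langle d,y-p\rangle|\le C\|d\|(\|Gy\|+\|d\|).$$

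*Proof.* The first bound follows from (2.1). The function $(r,R)\mapsto r^2/R$ is Lipschitz on the convex cone $0\le r\le KR$, because its gradient is bounded there. So each of $f=\|G(\cdot)\|$ and $f=\sqrt\omega$ is $C_1$-Lipschitz and satisfies $0\le f(y)\le C_1\|Gy\|$, for a suitable $C_1$. It remains to use
$$|f(y+d)^2-f(y)^2|\le C_1\|d\|\bigl(2f(y)+C_1\|d\|\bigr).\qquad□$$

## 3. Algorithm and its convergence

The relaxation parameters always satisfy
$$0<\inf_k\alpha_k\le\sup_k\alpha_k<\infty,\qquad\beta_k\in(0,1),\qquad\inf_k\beta_k>0.$$
The remaining data are subject to the following assumptions.

$(A_1)$ $A$ is Lipschitz continuous and $\nu$-strongly monotone, $\nu>0$.

$(A_2)$ $S_k\in\mathcal D(\xi,L)$ for all $k$, $\Omega\ne\emptyset$, and $\{S_k\}$ satisfies condition $(Z)$.

$(A_3)$ $\mu_k,\tau_k\ge0$, $\gamma_k\in(0,1)$, $\gamma_k\to0$, $\sum\gamma_k=\infty$, $\tau_k/\gamma_k\to0$, and $0<\inf_k\lambda_k\le\sup_k\lambda_k<\infty$.

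The set $\Omega$ is closed and convex, so VIF$(\Omega,A)$ has a unique solution $x^*$.

**Algorithm 3.1.** ([14]) Choose $x^0,x^1\in\mathcal H$. For $k=1,2,\dots$ perform the following steps.

**Step 1.** Put $\theta_k=\min\{\mu_k,\tau_k/\|x^k-x^{k-1}\|\}$ if $x^k\ne x^{k-1}$, and $\theta_k=\mu_k$ otherwise.

**Step 2.** With $\bar S_k=(1-\alpha_k)I+\alpha_kS_k$, put
$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ z^k=(1-\gamma_k)\bar S_kw^k+\gamma_k[w^k-\lambda_kA(w^k)],\\ x^{k+1}=(1-\beta_k)\bar S_kw^k+\beta_k\bar S_kz^k.\end{cases}$$

Write $G_k=I-S_k$ and
$$u^k=w^k-\alpha_kG_kw^k,\qquad v^k=z^k-\alpha_k\beta_kG_kz^k,\qquad f^k=\alpha_kG_kw^k-\lambda_kA(w^k).$$
Then
$$\|w^k-x^k\|\le\tau_k,\qquad z^k=u^k+\gamma_kf^k,\qquad x^{k+1}=v^k-(1-\beta_k)\gamma_kf^k.\tag{3.1}$$
We therefore associate with the algorithm the step sequence
$$t_{2k-1}:=\alpha_k,\qquad t_{2k}:=\alpha_k\beta_k.\tag{3.2}$$
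Let $\omega_k$ denote the function $\omega$ for $S=S_k$ and $p=x^*$.

**Proposition 3.2.** *Assume $(A_1)$–$(A_3)$. Suppose that there are functions $W_n:\mathcal H\to\mathbb R$ and constants $b,C_0>0$ such that, for all $k,y,d$:*

$(W_1)$ $b\|y-x^*\|^2\le W_{2k-1}(y)\le C_0\|y-x^*\|^2$;

$(W_2)$ $W_{2k}(y-\alpha_kG_ky)\le W_{2k-1}(y)-b\,\omega_k(y)$ *and* $W_{2k+1}(y-\alpha_k\beta_kG_ky)\le W_{2k}(y)$;

$(W_3)$ $|W_n(y+d)-W_n(y)-2\langle d,y-x^*\rangle|\le C_0\|d\|(\|G_ky\|+\|d\|)$ *for* $n=2k-1,2k,2k+1$.

*Then $x^k\to x^*$ strongly.*

*Proof.* The letter $C$ denotes constants independent of $k$. Put
$$s_k=W_{2k-1}(x^k),\qquad R_k=\|w^k-x^*\|,\qquad r_k=\|G_kw^k\|,\qquad e_k=r_k+\gamma_k(1+R_k).$$
We have $\|f^k\|\le C(1+R_k)$. Since $G_k$ is $(1+L)$-Lipschitz, the vectors $u^k-w^k$, $v^k-w^k$, $G_ku^k$ and $G_kv^k$ have norms at most $Ce_k$. By (3.1), $(W_2)$ and $(W_3)$,
$$\begin{aligned}
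s_{k+1}&\le W_{2k+1}(v^k)-2(1-\beta_k)\gamma_k\langle f^k,w^k-x^*\rangle+C\gamma_k(1+R_k)e_k,\\
W_{2k+1}(v^k)&\le W_{2k}(z^k)\le W_{2k}(u^k)+2\gamma_k\langle f^k,w^k-x^*\rangle+C\gamma_k(1+R_k)e_k,\\
W_{2k}(u^k)&\le W_{2k-1}(w^k)-b\,\omega_k(w^k)\le s_k+C\tau_k(R_k+\tau_k)-b\,\omega_k(w^k).
\end{aligned}$$
With $h_k:=\langle A(x^*),x^*-w^k\rangle$, strong monotonicity gives
$$\langle f^k,w^k-x^*\rangle\le\alpha_kr_kR_k-\lambda_k\nu R_k^2+\lambda_kh_k.$$
Let $\pi_k:=\beta_k\lambda_k\gamma_k$, which lies between two fixed positive multiples of $\gamma_k$. Let $o_k:=\gamma_k+\tau_k/\gamma_k$, which tends to $0$. Combining the estimates above, we get
$$s_{k+1}\le s_k-b\,\omega_k(w^k)+\pi_k\bigl[-2\nu R_k^2+2h_k+Cr_k(1+R_k)+Co_k(1+R_k^2)\bigr].\tag{3.3}$$

For every $\varepsilon>0$, the two cases $r_k\le\varepsilon R_k$ and $r_k>\varepsilon R_k$ show that
$$r_kR_k\le\varepsilon R_k^2+\varepsilon^{-3}\omega_k(w^k).$$
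With $C$ as in (3.3), fix $\varepsilon$ such that $C\varepsilon\le\nu/2$. For large $k$ we have $Co_k\le\nu/2$ and $C\varepsilon^{-3}\pi_k\le b/2$. Moreover, $(W_1)$ gives $R_k^2\ge s_k/(2C_0)-\tau_k^2$. Put $a_k:=\nu\pi_k/(2C_0)$. For large $k$ we then have $a_k\in(0,1)$ and
$$s_{k+1}\le(1-a_k)s_k-\frac b2\,\omega_k(w^k)+a_kp_k,\qquad p_k:=\frac{4C_0}\nu h_k+C(r_k+o_k).\tag{3.4}$$

By $(W_1)$, $p_k\le C(1+\sqrt{s_k})\le s_k/2+C'$ for some constant $C'$. So (3.4) gives $s_{k+1}\le\max\{s_k,2C'\}$ for large $k$. Hence $\{s_k\}$, $\{w^k\}$ and $\{p_k\}$ are bounded.

Suppose that $\liminf_i(s_{k_i+1}-s_{k_i})\ge0$. By (3.4), $\omega_{k_i}(w^{k_i})\to0$, and so $r_{k_i}\to0$. Apply condition $(Z)$ to the sequence that equals $w^k$ for $k\in\{k_i\}$ and $x^*$ otherwise. It shows that all weak cluster points of $\{w^{k_i}\}$ lie in $\Omega$. Thus $\limsup_ih_{k_i}\le0$ and $\limsup_ip_{k_i}\le0$. Lemma 2.2 gives $s_k\to0$, and $(W_1)$ gives $x^k\to x^*$. □

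**Theorem 3.3.** *Let $S\in\mathcal D(\xi,L)$, with $I-S$ demiclosed at $0$.*

(i) *If $(A_1)$ and $(A_3)$ hold, $S_k\equiv S$, and the sequence (3.2) has a strict weight, then Algorithm 3.1 converges strongly to $x^*$.*

(ii) *If a sequence $\{t_n\}$ has a strict weight, then the Mann iteration (1.1) converges weakly to a fixed point of $S$.*

*Proof.* (i) By Lemmas 2.5(ii) and 2.6 with $p=x^*$, Proposition 3.2 applies.

(ii) Let $p\in\mathrm{Fix}(S)$. By Lemma 2.5(ii), $W_n(y^n)$ converges, $\{y^n\}$ is bounded and $\sum\omega(y^n)<\infty$. Hence $Gy^n\to0$ and $\|y^n-p\|$ converges. All weak cluster points of $\{y^n\}$ are fixed points, so Opial's argument [12] gives weak convergence. □

## 4. Exact ranges of the relaxation parameters

We call $\{(\alpha_k,\beta_k)\}$ *safe for sequences* if Algorithm 3.1 converges strongly to $x^*$ in every Hilbert space, for all data satisfying $(A_1)$–$(A_3)$ and all starting points. We call it *safe for one mapping* if this holds for all such data with $S_k\equiv S$.

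All our counterexamples come from one construction, which realizes a prescribed pattern of residuals along a spiral.

**Lemma 4.1.** *Let $\{t_n\}$ and $\{r_n\}$ be positive $m$-periodic sequences with*
$$1-t_n-t_nL<\frac{r_{n+1}}{r_n}<1-t_n+t_nL,\quad\forall n.\tag{4.1}$$
*For some arbitrarily small values of $\varepsilon>0$ there is a positively homogeneous $S\in\mathcal D(\xi,L)$ on $\mathbb R^2=\mathbb C$ with the following properties.*

(i) *For all $y$, we have $2\langle Gy,y\rangle=\kappa|Gy|^2$ and $|Gy|\ge\varepsilon_0|y|$, where $\varepsilon_0>0$. The orbit (1.1) starting from $y^1=1$ satisfies $|Gy^n|=\varepsilon r_n|y^n|$.*

(ii) *If $\sum_{n=1}^mc(t_n)r_n^2>0$, then this orbit satisfies $|y^n|\to\infty$.*

(iii) *Suppose, in addition to the hypothesis of* (ii)*, that $\{t_n\}$ is given by (3.2). Then Algorithm 3.1 with $S_k\equiv S$ and $A=I$ satisfies $|x^k|\to\infty$ for suitable starting points and parameters obeying $(A_3)$.*

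*Proof.* For small $h\ge0$ put
$$\chi(h):=\frac{\kappa h^2}2-ih\sqrt{1-\frac{\kappa^2h^2}4},\qquad\psi(t,h):=\arg(1-t\chi(h)).$$
Then $|\chi(h)|=h$, $2\operatorname{Re}\chi(h)=\kappa h^2$ and $\chi'(h)=-i+O(h)$. Moreover,
$$|1-t\chi(h)|^2=1+c(t)h^2,\qquad\psi(t,h)=th+O(h^2),\qquad\partial_h\psi(t,h)=t+O(h).\tag{4.2}$$

Define $\varphi_1=0$ and $\varphi_{n+1}=\varphi_n+\psi(t_n,\varepsilon r_n)$. For small $\varepsilon>0$, the angle $\varphi_{m+1}$ is positive and continuous in $\varepsilon$, and it tends to $0$ with $\varepsilon$. Hence there are arbitrarily small $\varepsilon$ for which $2\pi/\varphi_{m+1}$ is an integer. We use only these values.

By (4.1) there is $L'\in(1,L)$ such that all the numbers $(r_{n+1}-r_n)/(t_nr_n)$ lie in the open interval $J:=(-1-L',-1+L')$. By (4.2), for small $\varepsilon$ the slopes $\varepsilon(r_{n+1}-r_n)/(\varphi_{n+1}-\varphi_n)$ also lie in $J$. So does $-\sigma$, where $\sigma:=1/(2\max\{1,t_1,\dots,t_m\})$.

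Let $h:\mathbb R\to\mathbb R$ be the continuous $\varphi_{m+1}$-periodic function with $h(\varphi_n)=\varepsilon r_n$ that has slope $-\sigma$ on each interval $[\varphi_n-\delta,\varphi_n+\delta]$ and is affine between these intervals. For $\delta>0$ small enough, depending on $\varepsilon$, all slopes of $h$ lie in $J$ and
$$\tfrac12\varepsilon\min_nr_n\le h\le2\varepsilon\max_nr_n .$$
Since $h$ is $2\pi$-periodic, we may define
$$Sy:=\bigl(1-\chi(h(\arg y))\bigr)y\quad(y\ne0),\qquad S0:=0.$$

(i) We have $|Gy|=h(\arg y)|y|$ and $2\langle Gy,y\rangle=\kappa|Gy|^2$. So $\mathrm{Fix}(S)=\{0\}$ and $S$ is $\xi$-demicontractive. The mapping $S$ is continuous, and it is $C^1$ off finitely many rays. In the orthonormal frame $(e^{i\varphi},ie^{i\varphi})$, where $\varphi=\arg y$, its derivative is
$$\begin{pmatrix}1&0\\0&1+h'(\varphi)\end{pmatrix}+O(\varepsilon),$$
uniformly in $y$ and $\delta$. The norm of this matrix is at most $L'+O(\varepsilon)$. Thus $S$ is $L$-Lipschitz for small $\varepsilon$. By induction $\arg y^n=\varphi_n$ modulo $2\pi$, which gives $|Gy^n|=\varepsilon r_n|y^n|$.

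(ii) By (4.2), over each period $|y^n|^2$ is multiplied by
$$\prod_{n=1}^m\bigl(1+c(t_n)\varepsilon^2r_n^2\bigr)=1+\varepsilon^2\sum_{n=1}^mc(t_n)r_n^2+O(\varepsilon^4).$$
This factor exceeds $1$ for small $\varepsilon$.

(iii) We show that the spiral persists under the perturbations in (3.1). Take $\varepsilon$ so small that $|y-t_nGy|\ge\frac34|y|$ for all $y$ and $n$. The mapping $I-t_nG$ acts on arguments by $\varphi\mapsto\varphi+\psi(t_n,h(\varphi))$. This function sends $\varphi_n$ to $\varphi_{n+1}$. On $(\varphi_n-\delta,\varphi_n+\delta)$ its derivative is $1-\sigma t_n+O(\varepsilon)$, which for small $\varepsilon$ lies in $(0,\vartheta]$ with some $\vartheta<1$. By (ii), we can choose $\delta'\in(0,\delta)$ so that the numbers
$$\Lambda_n:=\min_{|\varphi-\varphi_n|\le\delta'}\bigl(1+c(t_n)h(\varphi)^2\bigr)^{1/2}$$
satisfy $\prod_{n=1}^m\Lambda_n>1$.

Take $\lambda_k=3/2$, $\mu_k=1$, $\gamma_k=\bar\gamma/k$ and $\tau_k=\gamma_k^2$, with $\bar\gamma>0$ small. Put $Y_{2k-1}=w^k$ and $Y_{2k}=z^k$. Since $|f^k|\le C|w^k|$, we have $|z^k|\ge|w^k|/2$ for small $\bar\gamma$. By (3.1), whenever $|Y_n|\ge1$,
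$$|Y_{n+1}-(Y_n-t_nGY_n)|\le C\bar\gamma|Y_n|.$$
Consequently, if $|Y_n|\ge1$ and $|\arg Y_n-\varphi_n|\le\delta'$, then
$$|\arg Y_{n+1}-\varphi_{n+1}|\le\vartheta\delta'+C'\bar\gamma,\qquad|Y_{n+1}|\ge(1-C'\bar\gamma)\Lambda_n|Y_n|.$$
Here arguments are compared modulo $2\pi$, and $C,C'$ do not depend on $\bar\gamma$ or on the starting points.

Choose $\bar\gamma$ so small that $C'\bar\gamma\le(1-\vartheta)\delta'$ and $(1-C'\bar\gamma)^m\prod_{n=1}^m\Lambda_n>1$. The partial products of the positive numbers $(1-C'\bar\gamma)\Lambda_n$ then have a positive infimum and tend to infinity. Let $x^0=x^1$ be a sufficiently large positive real number. By induction both hypotheses on $Y_n$ hold for all $n$, and $|Y_n|\to\infty$. Hence $|x^k|\ge|w^k|-\tau_k\to\infty$. □

**Theorem 4.2.** *Let $\xi\in[0,1)$, $L>1$, $\alpha_k\equiv\alpha>\kappa$ and $\beta_k\equiv\beta\in(0,1)$.*

(i) *The parameters are safe for one mapping if and only if (1.2) holds.*

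(ii) *They are safe for sequences if and only if (1.3) holds.*

*In each case, if the inequality fails, there are data of the corresponding kind in $\mathbb R^2$ for which $\|x^k\|\to\infty$.*

*Proof.* Put $t=\alpha\beta$. The steps (3.2) equal $\alpha$ at odd indices and $t$ at even indices.

(i) Suppose that (1.2) holds. Then $t<\kappa\le1$ and $c(t)+q(t)^2c(\alpha)\le0$. So $V_{2k-1}=c(\alpha)>0$, $V_{2k}=0$ is a weight. Its even indices satisfy (b) of Definition 2.4 for small $\eta$, and Theorem 3.3 applies.

Suppose that (1.2) fails. If $t\ge\kappa$, apply Lemma 4.1 with $r_n\equiv1$. If $t<\kappa$, choose $\rho\in(1,q(t))$ with $c(t)+\rho^2c(\alpha)>0$, and put $r_{2k-1}=\rho$, $r_{2k}=1$. Condition (4.1) is clear at even indices. At odd indices it follows from
$$1-\alpha-\alpha L<1-t(L-1)\le\frac1{q(t)}<\frac1\rho<1.$$
Lemma 4.1(iii) gives an unbounded sequence.

(ii) Suppose that (1.3) holds, that is, $c(\alpha)+\ell(\alpha)^2c(t)\le0$. Then $\ell(\alpha)>0$ and $c(t)<0$. So $V_{2k-1}=0$, $V_{2k}=c(t)$ is a weight, and its odd indices satisfy (c) of Definition 2.4 for small $\eta$. Define
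$$W_{2k-1}(y)=\|y-x^*\|^2,\qquad W_{2k}(y)=\|y-x^*\|^2+c(t)\|G_ky\|^2.$$
Property $(W_1)$ is trivial. The functions with odd index do not involve any mapping, so Lemmas 2.5(i) and 2.6, applied to each $S_k$, give $(W_2)$ and $(W_3)$ with constants independent of $k$. Proposition 3.2 applies.

Suppose that (1.3) fails. Choose $\rho\in(\ell(\alpha),1)$ with $c(\alpha)+\rho^2c(t)>0$, and $T>0$ with $T(L-1)>1/\rho-1$. The $2$-periodic steps $(\alpha,T)$ and residuals $(1,\rho)$ satisfy (4.1). Let $S$ be given by Lemma 4.1(i), with $\varepsilon$ so small that
$$\Lambda^2:=\bigl(1+c(\alpha)\varepsilon^2\bigr)\bigl(1+c(t)\varepsilon^2\rho^2\bigr)>1 .$$
By (2.1) with $D=0$, we have $|(I-tG)(I-\alpha G)y|=\Lambda|y|$ for all $y$ on the positive real axis.

Take $A=I$, and take $\lambda_k,\mu_k,\gamma_k,\tau_k$ of the form used in Lemma 4.1(iii). The point $w^k$ depends only on $S_1,\dots,S_{k-1}$. We may therefore define recursively $S_k=U_kSU_k^{-1}$, where $U_k$ is a rotation sending the real number $|w^k|$ to $w^k$. These mappings belong to $\mathcal D(\xi,L)$ and satisfy $|G_ky|\ge\varepsilon_0|y|$. So $\Omega=\{0\}$ and condition $(Z)$ holds. By (3.1),
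$$|w^{k+1}|\ge(\Lambda-C\gamma_k)|w^k|-\tau_{k+1}.$$
For small $\bar\gamma$ and $x^0=x^1$ of large modulus, this gives $|w^k|\to\infty$ and $|x^k|\to\infty$. □

We now turn to arbitrary periods.

**Theorem 4.3.** *Let $\xi\in[0,1)$ and $L>1$. Let $\alpha_k,\beta_k\in(0,1)$ be periodic, and let $m$ be a period of the sequence (3.2). The following are equivalent.*

(i) *The parameters are safe for one mapping.*

(ii) *In $\mathbb R^2$, Algorithm 3.1 generates only bounded sequences for data satisfying $(A_1)$–$(A_3)$ with $S_k\equiv S$.*

(iii) *Every nonnegative $m$-periodic sequence $\{r_n\}$ with $\ell(t_n)r_n\le r_{n+1}\le q(t_n)r_n$ satisfies*
$$\sum_{n=1}^mt_n(\kappa-t_n)r_n^2\ge0.$$

(iv) *The system of $2m$ linear inequalities*
$$V_n\ge c(t_n)+q(t_n)^2V_{n+1},\qquad V_n\ge c(t_n)+\ell(t_n)^2V_{n+1}\qquad(1\le n\le m)\tag{4.3}$$
*has a real solution with $V_{m+1}=V_1$.*

*Proof.* Write $c_n,q_n,\ell_n$ for the values at $t_n$, with indices taken modulo $m$. The implication (i)⇒(ii) is obvious.

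(ii)⇒(iii). Suppose that $\{r_n\}$ violates (iii). Add the same small positive constant to each $r_n$. We still have $\sum c_nr_n^2>0$. Since $\ell_n<1<q_n$, the constraints become strict. Since $t_n<1$, they imply (4.1). Lemma 4.1(iii) then contradicts (ii).

(iii)⇒(iv). The cone $\{u\in\mathbb R^m:\ell_n^2u_n\le u_{n+1}\le q_n^2u_n\ \forall n\}$ lies in the nonnegative orthant, because $\ell_n<q_n$. By (iii), the linear form $-\sum c_nu_n$ is nonnegative on this cone. Farkas' lemma gives $a_n,b_n\ge0$ such that, identically in $u$,
$$-\sum_nc_nu_n=\sum_na_n(q_n^2u_n-u_{n+1})+\sum_nb_n(u_{n+1}-\ell_n^2u_n).$$
Put $V_{n+1}:=a_n-b_n$. Comparing the coefficients of $u_n$ gives
$$V_n=c_n+a_nq_n^2-b_n\ell_n^2\ge c_n+\max\{q_n^2V_{n+1},\ell_n^2V_{n+1}\}.$$

(iv)⇒(i). By Theorem 3.3 and periodicity, it suffices to find a periodic weight with one good index. Note that the $t_n$ are not all equal to $\kappa$.

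If all $t_n\le\kappa$, take the zero weight. Any index with $t_n<\kappa$ satisfies (a) of Definition 2.4. Otherwise take a solution of (4.3) and an index $n$ with $t_n>\kappa$. Then
$$0<c_n\le V_n-\ell_n^2V_{n+1}.$$
If $V_n>0$, the index $n-1$ satisfies (b). If $V_n\le0$, then $\ell_n>0$ and $V_{n+1}<0$, so the index $n$ satisfies (c). □

**Corollary 4.4.** *Call a sequence $\{t_n\}$* Mann-safe *if (1.1) converges weakly to a fixed point for every $S\in\mathcal D(\xi,L)$ with $I-S$ demiclosed at $0$, in every Hilbert space and from every starting point.*

(i) *An $m$-periodic sequence in $(0,1)$, not identically $\kappa$, is Mann-safe if and only if (4.3) has a solution with $V_{m+1}=V_1$.*

(ii) *A number $t\in(\kappa,1)$ occurs in some periodic Mann-safe sequence in $(0,1)$ if and only if*
$$t(t-\kappa)<\frac\kappa{2(L-1)}+\frac{\kappa\,\ell(t)^2}{2(L+1)}.\tag{4.4}$$

*Proof.* (i) Repeat the proof of Theorem 4.3, using Theorem 3.3(ii) and Lemma 4.1(ii).

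(ii) Suppose that $t$ occurs in such a sequence. Let $\overline V$ and $\underline V$ be the largest and smallest entries of a solution of (4.3). Then
$$c(t)\le\overline V-\ell(t)^2\underline V.$$
If $\overline V=V_{n+1}>0$, then
$$2t_n(L-1)\overline V\le(q_n^2-1)\overline V\le-c_n<\kappa t_n.$$
Hence $\overline V<\kappa/(2(L-1))$ in all cases. This proves (4.4) when $\ell(t)=0$.

If $\ell(t)>0$, then $\kappa(1+L)<1$. Suppose that $\underline V=V_n<0$. Then $(1-\ell_n^2)|\underline V|\le t_n(\kappa-t_n)$. So $t_n<\kappa$, $\ell_n=1-t_n(1+L)$, and
$$|\underline V|\le\frac{\kappa-t_n}{(1+L)(2-t_n(1+L))}\le\frac\kappa{2(L+1)}.$$
Thus $-\underline V\le\kappa/(2(L+1))$ whatever the sign of $\underline V$, and (4.4) follows.

Conversely, assume (4.4). Choose $0<P<\kappa/(2(L-1))$ and $0<Q<\kappa/(2(L+1))$ with $c(t)\le P+\ell(t)^2Q$. As $s\downarrow0$, uniformly for $V\in[-Q,P]$,
$$c(s)+\max\{q(s)^2V,\ell(s)^2V\}-V\le s\bigl(-\kappa+2\max\{(L-1)P,(L+1)Q\}\bigr)+O(s^2).$$
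Fix $s\in(0,1)$ for which the left side is at most $-\delta<0$ on $[-Q,P]$. Let one period consist of the step $t$ followed by $j\ge(P+Q)/\delta$ steps $s$. Let $V$ drop from $P$ to $-Q$ across the step $t$, and return to $P$ in $j$ equal increments. This solves (4.3). □

## 5. Examples

**Example 5.1.** Consider $\frac53$-Lipschitz quasinonexpansive mappings, so that $\kappa=1$, and let $\beta=\frac49$. At $\alpha=\frac98$ both sides of (1.2) equal $\frac29$. The left side increases with $\alpha>1$ and the right side decreases. Hence a value $\alpha>1$ is safe for one mapping exactly when $\alpha\le\frac98$. By (1.3), no value $\alpha>1$ is safe for sequences.

**Example 5.2.** For every $\xi$, $L$ and $\beta$, condition (1.2) holds on a nonempty interval $(\kappa,\alpha^*]$, and $\alpha^*\to\kappa$ as $L\to\infty$. So the bound $1-\xi$ of [14] cannot be raised without information such as a Lipschitz constant, even for a single continuous mapping of the plane.

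Condition (1.3) has a solution $\alpha>\kappa$ exactly when $\ell(\kappa)>0$, that is, when $\xi>L/(1+L)$. For instance, take $\xi=0.95$, $L=2$, $\beta=\frac12$ and $\alpha=0.055>\kappa$. The left side of (1.3) is $0.005$ and the right side exceeds $0.0078$, so these parameters are safe for sequences.

**Example 5.3.** The order of the steps matters. Let $\xi=\frac12$ and $L=\frac73$. Then
$$c(\tfrac14)=-\tfrac1{16},\qquad q(\tfrac14)=\tfrac43,\qquad c(\tfrac9{16})=\tfrac9{256},\qquad\ell(\tfrac9{16})=0.$$
The period $(\frac14,\frac9{16},\frac14,\frac9{16})$ is Mann-safe, because $V=(0,\frac9{256},0,\frac9{256})$ solves (4.3).

The rearranged period $(\frac14,\frac14,\frac9{16},\frac9{16})$ is not. The residuals $r=(1,\frac43,\frac{16}9,\frac{16}9)$ satisfy the constraints of Theorem 4.3(iii) and give $\sum c(t_n)r_n^2=\frac7{144}>0$.

Finally, by (4.4), a step $t\in(\frac12,1)$ occurs in a periodic Mann-safe sequence in $(0,1)$ exactly when $t<\frac34$. No number of short steps per period compensates for one step of length $\frac34$.
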